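# PROPORTIONAL CLUSTERING: THE DIMENSION THRESHOLD FOR VERIFICATION AND THE HARDNESS OF OPTIMAL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the Euclidean dimension at which checking proportional representation in clustering becomes hard. Metric proportional justified representation (mPJR) was known to be verifiable in polynomial time on the line and coNP-complete to verify in four dimensions. We give an exact polynomial-time test in the plane, with arbitrary positive weights, and prove coNP-completeness in three dimensions. The same threshold holds for the stronger condition mPJR+ at a specified representation level. We then consider optimal selection on the line, which is known to take polynomial time under mPJR. Under mPJR+, we show that it is strongly NP-hard for k-median, k-means, k-center, and the number of replaced centers. These results settle both problems left open by Anonymous (2026).

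## 1 INTRODUCTION

Does low dimension make it easy to tell whether a set of centers represents a population *proportionally*? Suppose that $k$ centers are selected for $n$ data points. Under mPJR (Aziz et al., 2024; Kellerhals & Peters, 2024), any $\ell n/k$ points that share $\ell$ candidates within distance $r$ must together have $\ell$ selected centers within that distance. Under mPJR+ (He et al., 2026), one shared candidate that was not selected gives the group the same claim.

Three points show the difference. Place them at $-1$, $0$, and $1$, and choose two centers from $\{0,1,3\}$. The selection $\{1,3\}$ satisfies mPJR. In particular, the whole population first shares two candidates at radius 2, where it reaches both centers. This selection violates mPJR+, because the population shares the unselected candidate 0 at radius 1 and therefore needs two centers in $[-2,2]$. The selection $\{0,3\}$ also has only one center in that interval, yet it satisfies mPJR+. Thus checking mPJR involves counting shared candidates, while the requirements of mPJR+ change with the selection.

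Anonymous (2026) shows that, on the line, both conditions can be verified quickly and an optimal mPJR selection can be found by one minimum-cost flow. That paper also proves that mPJR verification is coNP-complete in $\mathbb{R}^4$. It leaves open verification in dimensions two and three, and optimization under mPJR+ on the line. We answer the resulting question:

*In which dimensions is proportionality easy to check, and does exact optimization survive the stronger condition?*

### 1.1 Our Results

**Exact verification in the plane.** Weighted mPJR can be verified in polynomial time in $\mathbb{R}^2$ (Theorem 3.1). A violation depends on the union of a group's disks, which must contain few centers, and on their intersection, which must contain many candidates. We express both counts through the union and optimize them together by dynamic programming over triangulations of a polygon. No general-position assumption is needed.

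**Hardness in three dimensions.** Verification is coNP-complete in $\mathbb{R}^3$, with unit weights and polynomially bounded integer coordinates (Theorem 4.1). Hence, unless $\mathrm{P}=\mathrm{NP}$, mPJR can be verified in polynomial time in $\mathbb{R}^d$ exactly when $d\le2$. Hardness on a common sphere also improves, from $\mathbb{R}^5$ to $\mathbb{R}^4$.

**Hardness of optimal mPJR+ selection on the line.** Minimizing the k-median, k-means, or k-center cost under mPJR+ is strongly NP-hard on the line. So is reaching mPJR+ with the fewest replacements (Theorem 5.1). All four problems take polynomial time under mPJR (Anonymous, 2026).

Table 1: Comparison with the best earlier bounds. The verification rows hold both for mPJR and for mPJR+ at a specified level.

| **Task** | **Anonymous (2026)** | **This paper** |
|---|---|---|
| Verification, algorithm | Polynomial on the line | Polynomial in $\mathbb{R}^2$ |
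| Verification, hardness | coNP-complete in $\mathbb{R}^4$ | coNP-complete in $\mathbb{R}^3$ |
| Verification on a sphere | coNP-complete in $\mathbb{R}^5$ | coNP-complete in $\mathbb{R}^4$ |
| mPJR+ optimization on the line | Open | Strongly NP-hard |

### 1.2 Related Work

In approval voting, verifying PJR is coNP-complete (Aziz et al., 2018), whereas PJR+ has polynomial-time tests (Brill & Peters, 2023; Springham, 2026). He et al. (2026) obtain the corresponding results in general metrics and show that mPJR+ becomes hard when one level is specified. The closest work is Anonymous (2026). Our three-dimensional reduction keeps that paper's way of counting biclique edges and its projection onto a sphere, but uses different geometry and a different way of controlling the radius. Peters (2018) and Elkind et al. (2024) give earlier optimization algorithms for one-dimensional elections.

Choosing many disks that cover few points is a form of the maximum exposure problem of Kumar et al. (2019). In our case the disks have a common point. Ackerman et al. (2020) show that such disks define hypergraphs without alternating pairs. Raman & Singh (2025) show that these hypergraphs have outerplanar supports, which is our Lemma A.1. Our counting rule is a case of inclusion–exclusion along a chordal graph (Dohmen, 2002), and our recurrence follows the classical one for polygon triangulation (Klincsek, 1980). The step specific to mPJR is to count the candidates in the intersection with the same triangulation.

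Brönnimann & Devillers (1999) show that unit balls with a common point in $\mathbb{R}^3$ can have a union of quadratic complexity, by placing some centers on an axis and others on a circle around it. A related arrangement appears in a reduction of de Berg & Kisfaludi-Bak (2026). We use this idea to encode a bipartite graph.

## 2 PRELIMINARIES

We follow the notation of Anonymous (2026). There are $n$ *agents* $N$, with locations $p_i\in\mathbb{R}^d$ and weights $w_i>0$, and a set $M\subset\mathbb{R}^d$ of $m$ *candidates*. Agents may share a location. All inputs are rational and distances are Euclidean. A *selection* is a set $X\subseteq M$ of size $k$, where $k$ is part of the input. Write $w(S)=\sum_{i\in S}w_i$, and let $q=w(N)/k$ be the *quota*.

Let $B(p,r)$ denote the closed ball. For a group $S\subseteq N$, define

$$A_r(S)=M\cap\bigcup_{i\in S}B(p_i,r),\qquad I_r(S)=M\cap\bigcap_{i\in S}B(p_i,r).$$

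The group *reaches* the candidates in $A_r(S)$, and those in $I_r(S)$ are *common* to it. We set $I_r(\varnothing)=M$.

**Definition 2.1** (mPJR)**.** A selection $X$ *violates mPJR at level* $\ell\in\{1,\dots,k\}$ if some group $S$ and radius $r\ge0$ have $w(S)\ge\ell q$, $|I_r(S)|\ge\ell$, and $|X\cap A_r(S)|<\ell$.

**Definition 2.2** (mPJR+)**.** A selection $X$ *violates mPJR+ at level* $\ell\in\{1,\dots,k\}$ if some group $S$ and candidate $c\notin X$ have $w(S)\ge\ell q$ and $|X\cap A_{r(c,S)}(S)|<\ell$, where $r(c,S)=\max_{i\in S}\|p_i-c\|$.

A selection *satisfies* a condition if it violates it at no level. Two observations will be useful. First, every mPJR violation has an unselected common candidate, since $I_r(S)\subseteq A_r(S)$. Second, Definition 2.2 is unchanged if we allow any radius $r\ge r(c,S)$, since shrinking the radius cannot add reached centers.

## 3 VERIFICATION IN THE PLANE

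On the line, it suffices to examine groups of consecutive agents. In the plane, we instead search over the possible shapes of the region that a group reaches.

**Theorem 3.1.** *Given a weighted instance in $\mathbb{R}^2$ and a selection $X$, one can find in polynomial time all levels at which $X$ violates mPJR and all levels at which it violates mPJR+, with a violating group for each. The algorithm uses $O(n^4m^8(n+k^2m^2))$ arithmetic operations on numbers of polynomial bit length.*

Fix an unselected candidate $o$ and translate it to the origin. Fix also a radius $r>0$ such that $r^2$ is rational and no agent–candidate distance equals $r$. Appendix A.3 shows that $nm^2$ such pairs suffice. Put

$$N_o=\{i\in N:\|p_i\|<r\},\qquad M_o=\{c\in M:\|c\|<2r\}.$$

Every nonempty $S\subseteq N_o$ has $o\in I_r(S)\subseteq M_o$. For $0\le\alpha\le k$ and $0\le\beta\le m$, we will compute

$$\Phi(\alpha,\beta)=\max\{w(S):S\subseteq N_o,\ |X\cap A_r(S)|\le\alpha,\ |M_o\setminus I_r(S)|\le\beta\}.\tag{3.1}$$

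### 3.1 From groups to states of test points

The starting point is that $c$ is common to $S$ exactly when $B(c,2r)$ contains the union of the group's radius-$r$ disks. Finitely many points suffice to test this containment. For $i\in N_o$ and $c\in M_o$ with $D=\|p_i-c\|>r$, define the rational point $z_{ic}=p_i+(r^2/D^2)(p_i-c)$. It satisfies

$$\|z_{ic}-p_i\|=\frac{r^2}{D}<r,\qquad\|z_{ic}-c\|=D+\frac{r^2}{D}>2r.\tag{3.2}$$

Form a list of *test points* with one entry for each $z_{ic}$, one for each center in $X$, and two arbitrary nonzero rational points. No entry is the origin. Sort the list by polar angle, breaking ties arbitrarily, as $z_1,\dots,z_L$. Then $3\le L\le nm+k+2$.

For $c\in M_o$, let $R_j(c)$ be the distance from the origin at which the ray through $z_j$ leaves $B(c,2r)$. Thus $z_j\in B(c,2r)$ if and only if $\|z_j\|\le R_j(c)$.

A *state* at position $j$ consists of a candidate $t\in M_o$ and a mark, *inside* or *outside*. The mark inside is permitted only if $z_j\in B(t,2r)$. Informally, the mark records whether the group reaches $z_j$, and $t$ is the common candidate whose doubled disk ends first along this ray.

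The *items* are the elements of the disjoint union of $N_o$, $X$, and $M_o$. We call them agent, center, and candidate items, so a point of $X\cap M_o$ gives two items. A state at position $j$ *penalizes* the following items:

1. if the mark is outside, every agent $i$ with $z_j\in B(p_i,r)$;
2. if the mark is inside and $j$ is the entry of a center $x$, that center;
3. for either mark, every candidate $c$ with $R_j(c)<R_j(t)$.

No consistency between the states of different positions is required.

**Lemma 3.2.** *Assign a state to every position, and let $S\subseteq N_o$ consist of the agents that are never penalized. Then every center in $X\cap A_r(S)$ and every candidate in $M_o\setminus I_r(S)$ is penalized.*

*Proof.* By the first rule, every test point within distance $r$ of a member of $S$ is marked inside. The second rule then penalizes all reached centers. If $c\in M_o\setminus I_r(S)$, choose $i\in S$ with $\|p_i-c\|>r$, and let $j$ be the position of $z_{ic}$. By (3.2), this position is marked inside, and its candidate $t$ satisfies $R_j(c)<\|z_j\|\le R_j(t)$. The third rule penalizes $c$. □

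### 3.2 Counting each penalized item once

An item can be penalized at many positions, so adding the penalties would overcount. View $1,\dots,L$ as the vertices, in order, of an abstract convex polygon, and take a triangulation of it. Let $P_j$ be the set of items penalized at $j$. We *charge* each item of $P_1\cup P_L$ once. For every triangle $a<j<b$, we also charge each item of $P_j\setminus(P_a\cup P_b)$.

**Lemma 3.3.** *The number of charges to an item equals the number of connected components induced in the triangulation by the positions that penalize it.*

*Proof.* Build the triangulation from the edge $\{1,L\}$, each time attaching a triangle $a<j<b$ to an existing edge $\{a,b\}$. The claim holds for the initial edge. When $j$ is added, its only neighbors are $a$ and $b$, which are adjacent, so no components merge. A new component appears exactly when the item lies in $P_j\setminus(P_a\cup P_b)$. □

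Charges therefore never undercount. The geometry of the plane ensures that they can always be made exact.

**Lemma 3.4.** *For every $S\subseteq N_o$, there are states and a triangulation that charge each item at most once, and charge only agents in $N_o\setminus S$, centers in $A_r(S)$, and candidates in $M_o\setminus I_r(S)$.*

The proof, in Appendix A.2, chooses one triangulation that connects the positions of every agent. The positions of each candidate are consecutive around the polygon, so they are connected in any triangulation.

Let $V^*(\alpha,\beta)$ be the least total weight of agent charges, over all states and triangulations with at most $\alpha$ center charges and $\beta$ candidate charges. Then

$$\Phi(\alpha,\beta)=w(N_o)-V^*(\alpha,\beta).\tag{3.3}$$

Indeed, by Lemmas 3.2 and 3.3, the unpenalized agents of a minimizer form a feasible group in (3.1) of weight at least $w(N_o)-V^*(\alpha,\beta)$. Applying Lemma 3.4 to an optimal group gives the reverse inequality. Each triangle's charges depend on only three states, so $V^*$ can be computed by dynamic programming. Appendix A.3 gives the recurrence and completes the proof of Theorem 3.1.

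## 4 VERIFICATION IS HARD IN THREE DIMENSIONS

Can the planar algorithm be extended by one more dimension? The next theorem shows that it cannot, unless $\mathrm{P}=\mathrm{NP}$.

**Theorem 4.1.** *Verifying mPJR is coNP-complete in $\mathbb{R}^3$, even with unit weights and integer coordinates of polynomial magnitude. It is also coNP-complete for unweighted instances with integer points on one sphere in $\mathbb{R}^4$. The same two results hold for mPJR+ at a specified level, with a single unselected candidate.*

We reduce from Balanced Biclique. The left vertices lie on a vertical axis, and the right vertices lie on a horizontal circle of radius about $2R$ around it. The agents of an edge lie on the cylinder of radius $R$. Their height identifies the left endpoint and their angle identifies the right endpoint. At radius $R$, they reach no other vertex.

To control the remaining radii, we add a population of *anchor agents* and a set of selected *hubs*. The hubs adequately represent the edge agents alone, and also the anchors alone. A violating group must therefore include an anchor. This forces the radius above $R$ and prevents vertices from being common candidates. Appendix B gives the proof.

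In particular, finding an mPJR selection with the fewest replacements is coNP-hard in $\mathbb{R}^3$, since zero replacements suffice exactly when the given selection satisfies mPJR.

## 5 OPTIMAL SELECTION UNDER mPJR+ IS HARD ON THE LINE

We now turn from checking a selection to choosing one. Let $d(i,X)=\min_{x\in X}|p_i-x|$. The k-median and k-means costs are $C_p(X)=\sum_i d(i,X)^p$ for $p=1$ and $p=2$, and the k-center cost is $C_\infty(X)=\max_i d(i,X)$. Given an existing selection $X^0$, the number of replacements is $|X\setminus X^0|$.

**Theorem 5.1.** *For each of the objectives $C_1$, $C_2$, $C_\infty$, and $|X\setminus X^0|$, it is NP-complete to decide whether an instance on the line has an mPJR+ selection of value at most a given bound. This holds with unit weights, distinct agent locations, and integer coordinates of polynomial magnitude. For every fixed $0<\varepsilon<1$, minimizing $C_\infty$ over mPJR+ selections within a factor $2-\varepsilon$ is also NP-hard.*

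In the reduction, agents occupy consecutive integers, and candidates form small clusters, called *sites*, about $2q$ apart. The objective forces one center per site. A group of $2sq$ agents centered on an unselected candidate at site $j$ reaches the $2s-1$ sites strictly between $j-s$ and $j+s$. Whether it reaches one more center depends on the small offsets chosen at sites $j-s$, $j$, and $j+s$.

Thus mPJR+ imposes one constraint for each three-term arithmetic progression of sites. We choose the available offsets so that almost all these constraints hold automatically and the others encode hypergraph two-coloring. Appendix C gives the construction.

## 6 CONCLUSION

Verification of mPJR changes from polynomial time to coNP-complete between dimensions two and three. Optimization separates the two proportionality conditions already on the line: it is tractable under mPJR and strongly NP-hard under mPJR+. Our planar algorithm has a large exponent, and we do not claim that it is practical. A faster planar test, verification on a sphere in $\mathbb{R}^3$, and the approximability of k-median under mPJR+ on the line are left for future work.

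## A DETAILS OF PLANAR VERIFICATION

### A.1 A triangulation that connects every set

Two sets $E,F\subseteq\{1,\dots,L\}$ *alternate* if there are $j_1<j_2<j_3<j_4$ with $j_1,j_3\in F\setminus E$ and $j_2,j_4\in E\setminus F$, or the same with $E$ and $F$ exchanged. The following lemma is due to Raman & Singh (2025). We include a short proof for completeness, counting the empty set as connected.

**Lemma A.1.** *Let $L\ge3$. If no two sets in a family of subsets of $\{1,\dots,L\}$ alternate, then the polygon $1,\dots,L$ has a triangulation in which every set of the family induces a connected subgraph.*

*Proof.* We use induction on $L$; the case $L=3$ is immediate. Restricting the family to fewer vertices creates no alternation.

Call a diagonal *safe* if every set with elements strictly on both sides of it contains one of its endpoints. Given a safe diagonal, triangulate its two subpolygons by induction. Each set either lies in one subpolygon or has two connected restrictions that share an endpoint of the diagonal. It therefore suffices to find a safe diagonal when $L\ge4$.

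If $\{1,L-1\}$ is safe, we are done. Otherwise some set $E$ contains $L$, avoids $1$ and $L-1$, and has $E'=E\setminus\{L\}\ne\varnothing$. By induction, triangulate $1,\dots,L-1$ for the restricted family. Among the edges $\{a,b\}$ with $E'$ contained in the open interval $(a,b)$, choose one minimizing $b-a$. Such an edge exists because $\{1,L-1\}$ qualifies. Let $a<j<b$ be the triangle on this edge. No edge joins $(a,j)$ to $(j,b)$. Since $E'$ is connected, minimality gives $j\in E'$.

We claim that $\{j,L\}$ is safe. Suppose a set $F$ avoids $j$ and $L$ and has elements on both sides. Being connected in the triangulation, $F$ contains an edge $\{a',b'\}$ with $a'<j<b'$. This edge crosses neither $\{a,j\}$ nor $\{j,b\}$, so $a'\le a$ and $b'\ge b$. Hence $a',b'\in F\setminus E$ and $j,L\in E\setminus F$. The positions $a'<j<b'<L$ give an alternation, a contradiction. □

### A.2 Proof of Lemma 3.4

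Let $T=I_r(S)\cap M_o$, which contains $o$. At position $j$, choose $t_j\in T$ minimizing $R_j$. Mark the position inside exactly when $z_j\in B(p_i,r)$ for some $i\in S$. This is permitted, because then $\|z_j-t_j\|\le\|z_j-p_i\|+\|p_i-t_j\|\le2r$.

These states penalize no agent of $S$, no unreached center, and no candidate of $T$. By Lemma 3.3, it remains to find a triangulation that connects the positions penalizing each item.

**Centers.** A center item is penalized at no more than one position.

**Candidates.** Let $c\in M_o\setminus T$, and let $\Gamma$ be the boundary circle of $B(c,2r)$. Position $j$ penalizes $c$ exactly when the point of $\Gamma$ on the ray through $z_j$ is interior to $B(t,2r)$ for every $t\in T$. For $u\in\Gamma$,

$$\|u-t\|<2r\quad\Longleftrightarrow\quad(u-c)\cdot(t-c)>\tfrac12\|t-c\|^2.$$

Since $t\ne c$, this condition defines an open arc shorter than a semicircle, or the empty set. An intersection of such arcs is again an arc or empty. The origin is strictly inside $\Gamma$, so polar angle about the origin gives the cyclic order on $\Gamma$. The positions penalizing $c$ are therefore cyclically consecutive, and the sides of the polygon connect them.

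**Agents.** Let $E_i$ be the set of positions penalizing agent $i$. Let $\rho_i(\theta)$ be the distance at which the ray of angle $\theta$ leaves $B(p_i,r)$. This function is continuous because the origin is interior to the disk.

If $j\in E_i\setminus E_{i'}$, then $j$ is marked outside and $z_j\in B(p_i,r)\setminus B(p_{i'},r)$. Thus $\rho_i>\rho_{i'}$ at the angle of $z_j$. An alternation between $E_i$ and $E_{i'}$ would make $\rho_i-\rho_{i'}$ take alternating strict signs at four angles, which must be distinct. Two distinct circles would then meet in at least three points, which is impossible. Lemma A.1 now gives a triangulation connecting all the sets $E_i$. □

### A.3 Proof of Theorem 3.1

**The recurrence.** Write $P_j(\sigma)$ for the items penalized by state $\sigma$ at position $j$. For a set $Z$ of items, let $w(Z)$ be the weight of its agents, and let $\kappa(Z)\in\mathbb{Z}^2$ count its centers and its candidates.

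Fix positions $a<b$ with states $\sigma,\tau$, and a budget $\lambda\in\{0,\dots,k\}\times\{0,\dots,m\}$. Consider all states at $a+1,\dots,b-1$ and all triangulations of $a,\dots,b$, counting only the charges from triangles. Let $V_{ab}(\sigma,\tau;\lambda)$ be the least weight of agent charges among the choices whose center and candidate charges fit within $\lambda$. We use $+\infty$ when there is no such choice or the budget has a negative entry.

For $b=a+1$, the value is zero at every nonnegative budget. Otherwise, splitting at the triangle on $\{a,b\}$ gives

$$V_{ab}(\sigma,\tau;\lambda)=\min\big\{w(Z)+V_{aj}(\sigma,\eta;\lambda')+V_{jb}(\eta,\tau;\lambda'')\big\}.\tag{A.1}$$

The minimum ranges over $a<j<b$, states $\eta$ at $j$, and budgets with $\lambda'+\lambda''+\kappa(Z)=\lambda$, where $Z=P_j(\eta)\setminus(P_a(\sigma)\cup P_b(\tau))$. Finally,

$$V^*(\lambda)=\min_{\sigma,\tau}\big\{w(Z_0)+V_{1L}(\sigma,\tau;\lambda-\kappa(Z_0))\big\},\qquad Z_0=P_1(\sigma)\cup P_L(\tau).$$

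Equation (3.3) now gives $\Phi$. Tracing back the minimizing states gives a group attaining it.

**All radii and levels.** Let $\delta_1<\dots<\delta_h$ be the distinct squared agent–candidate distances. A violating radius has $\delta_1\le r^2<\delta_h$, since some candidate is common and some center is unreached. Replacing $r^2\in[\delta_s,\delta_{s+1})$ by $(\delta_s+\delta_{s+1})/2$ changes no set $A_r(S)$ or $I_r(S)$. We use these fewer than $nm$ radii with every unselected $o$.

By the two observations in Section 2, mPJR is violated at level $\ell$ exactly when some pair $(o,r)$ has

$$|M_o|\ge\ell\quad\text{and}\quad\Phi(\ell-1,|M_o|-\ell)\ge\ell q.$$

Likewise, mPJR+ is violated at level $\ell$ exactly when some pair has $\Phi(\ell-1,|M_o|)\ge\ell q$.

**Running time.** For one pair $(o,r)$, there are $O(nm)$ positions with at most $2m$ states each. This gives $O(n^3m^6)$ triples of positions with states. Each takes $O(n+m)$ operations to form $Z$ and $O(k^2m^2)$ to combine budgets. Multiplying by $nm^2$ pairs gives the stated bound.

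The only irrational quantities compared are

$$\|z_j\|R_j(c)=z_j\cdot c+\sqrt{(z_j\cdot c)^2+\|z_j\|^2(4r^2-\|c\|^2)}.$$

Two numbers of the form $a+\sqrt b$, with $a,b$ rational, can be compared exactly by a constant number of sign tests and squarings. Every finite table entry is a sum of polynomially many input weights. All numbers therefore have polynomial bit length. □

## B PROOF OF THREE-DIMENSIONAL HARDNESS

Both problems in Theorem 4.1 lie in coNP. A violation is certified by its group, its level, and an agent–candidate pair whose distance is the radius. For hardness, we first state four distance conditions and then construct points satisfying them.

### B.1 A reduction from four distance conditions

Balanced Biclique asks whether a bipartite graph contains $K_{t,t}$, and is NP-complete (Garey & Johnson, 1979, Problem GT24). Assume $t\ge2$. As in Anonymous (2026), set $h=2t+1$ and $q=t^2$. Write $v$ for the current number of vertices and $E$ for the current edge set.

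Repeatedly delete vertices of degree less than $t$. If nothing remains, there is no biclique, and we output a fixed proportional instance. Otherwise $v\ge2t$ and $|E|\ge vt/2$, so $h|E|\ge vq$. Replace the graph by $q$ disjoint copies, so that $q$ divides $|E|$ and $v\ge h$. Then add isolated vertices until

$$h|E|=vq.$$

None of these steps changes the answer.

The selection $X$ consists of one *vertex candidate* per vertex and $v$ *hubs*. There are $U$ unselected candidates, where $U=h$ for mPJR and $U=1$ for mPJR+. Create $h$ *edge agents* per edge and $vq$ *anchor agents*. Then $k=2v$ and $n=2vq$, so the quota is $q$. For mPJR+, the specified level is $v+h\le k$. We require the following.

- **(D1)** Every agent is closer to every hub than to every unselected candidate.
- **(D2)** Every distance from an edge agent to one of its endpoints is smaller than every distance from an anchor to an unselected candidate.
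- **(D3)** Every distance from an agent to an unselected candidate is smaller than every distance from an edge agent to a vertex candidate other than its endpoints.
- **(D4)** Every distance from an edge agent to a vertex candidate is smaller than every distance from an anchor to a vertex candidate.

**Lemma B.1.** *Under (D1)–(D4), each of the two verification instances has a violation if and only if the graph contains $K_{t,t}$.*

*Proof.* Given a biclique, let $S$ contain all anchors and the $hq$ agents of its edges. Then $|S|=(v+h)q$. Let $r$ be the largest distance between an agent and an unselected candidate. By (D1), all $v+U$ hubs and unselected candidates are common to $S$. By (D3), the group reaches at most $v+2t=v+h-1$ selected centers. This gives a violation at level $v+h$ in both instances.

Conversely, let $S$ be a violating group at level $\ell$ and radius $r$. It has an unselected common candidate, so by (D1) it reaches all hubs. Hence $\ell>v$ and $|S|>vq$. Each population has size $vq$, so $S$ contains both an anchor and an edge agent.

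Suppose that the edges with an agent in $S$ number $e$ and have $b$ endpoints in total. By (D2), all these endpoints are reached. Thus $\ell\ge v+b+1$.

We also have $\ell\le v+h$. For mPJR+, this is the specified level. For mPJR, a common vertex candidate would be within $r$ of an anchor. By (D4), the group would then reach every vertex candidate, hence all of $X$, and could not be violating. Thus at most $v+h$ candidates are common, and cohesion gives the bound.

It follows that $b\le2t$. A bipartite graph on $b$ vertices has at most $b^2/4$ edges, so

$$(b+1)t^2\le(\ell-v)q\le|S|-vq\le he\le(2t+1)\frac{b^2}{4}.$$

The function $b^2/(b+1)$ is strictly increasing, so this chain forces $b\ge2t$. Hence $b=2t$, equality holds throughout, and $e=t^2$. A bipartite graph with $2t$ vertices and $t^2$ edges is $K_{t,t}$. □

### B.2 Realizing the conditions in three dimensions

Number the vertices on each side starting from 1. Let $e_1,e_2,e_3$ be the standard basis, and put

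$$R=10^5v^2,\qquad\delta=\frac1{4Rh},\qquad s_j=\frac{j}{100v},\qquad u_j=\Big(\frac{1-s_j^2}{1+s_j^2},\frac{2s_j}{1+s_j^2},0\Big).$$

Each $u_j$ is a unit vector with $\|u_j-e_1\|\le2s_j\le1/50$. For $j\ne j'$,

$$\|u_j-u_{j'}\|^2=\frac{4(s_j-s_{j'})^2}{(1+s_j^2)(1+s_{j'}^2)}\ge\frac1{10^4v^2}=\frac{10}{R}.\tag{B.1}$$

Place the points as in Table 2.

Table 2: Locations before scaling and rounding.

| **Point** | **Location** |
|---|---|
| Left vertex $i$ | $ie_3$ |
| Right vertex $j$ | $(2R-1)u_j$ |
| Agents of edge $(i,j)$ | $Ru_j+ie_3$ |
| Hub $a$, for $1\le a\le v$ | $Re_1+ae_3$ |
| Anchors | $Re_1+(3R/4)e_3$ |
| Unselected candidate $a$, for $1\le a\le U$ | $Re_1-(R/4+a\delta)e_3$ |

**Edge agents and vertices.** The squared distances from an agent of edge $(i,j)$ to left vertex $i'$ and to right vertex $j'$ are

$$R^2+(i-i')^2\qquad\text{and}\qquad(R-1)^2+R(2R-1)\|u_j-u_{j'}\|^2+i^2.$$

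Since $i^2\le2R-1$, both endpoints are within distance $R$. By (B.1), every other vertex is at distance at least $\sqrt{R^2+1}\ge R+1/(3R)$.

**Hubs and unselected candidates.** An anchor is within $3R/4$ of every hub. Its distances to unselected candidates lie in $[R+\delta,\ R+1/(4R)]$. Every edge agent is within $R/50+v\le R/40$ of $Re_1$. It is therefore within $R/20$ of every hub, and its distances to unselected candidates lie in $[R/5,R/3]$. Together with the previous paragraph, this proves (D1)–(D3).

**Anchors and vertices.** Every vertex candidate is within $R/20$ of either $0$ or $2Re_1$. Both of these points are at distance $R$ from $Re_1$ and $5R/4$ from the anchors. Hence distances from edge agents to vertices are less than $1.1R$, while distances from anchors to vertices are at least $1.2R$. This proves (D4).

### B.3 Integer coordinates and a common sphere

Each inequality in (D1)–(D4) holds with a gap of at least $\delta$, since $1/(3R)-1/(4R)\ge\delta$. Distinct candidates are also at least $\delta$ apart. Multiply all coordinates by $10/\delta$ and round them to the nearest integers. Rounding changes each distance by at most $\sqrt3$, so the inequalities remain strict and the candidates remain distinct. The coordinates have magnitude $O(R^2h)$, which is polynomial.

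For the sphere, we use inverse stereographic projection as in Anonymous (2026). Let the integer $\Delta$ bound the norms of the rounded points, put $H=3\Delta^2$, and define

$$\Psi(p)=\frac{\big(2H^2p,\ H(\|p\|^2-H^2)\big)}{H^2+\|p\|^2}\in\mathbb{Q}^4.$$

Then $\|\Psi(p)\|=H$, and

$$\tfrac14\|\Psi(p)-\Psi(p')\|^2=\frac{\|p-p'\|^2}{(1+\|p\|^2/H^2)(1+\|p'\|^2/H^2)}.$$

The right side is at most the integer $\|p-p'\|^2$ and falls short of it by at most $4\Delta^2\cdot2\Delta^2/H^2=8/9$. Thus $\Psi$ is injective on our points and preserves every strict inequality between their distances. Clearing denominators gives integer points of polynomial bit length on one sphere. Lemma B.1 applies to both point sets, proving Theorem 4.1. □

## C PROOF OF HARDNESS ON THE LINE

The decision problems in Theorem 5.1 lie in NP because mPJR+ can be verified in polynomial time (He et al., 2026). We reduce from two-coloring of 3-uniform hypergraphs. This problem asks for a coloring of the vertices by 0 and 1 in which every triple contains both colors, and it is NP-complete (Lovász, 1973).

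### C.1 Encoding colorings by arithmetic progressions

The *sites* are the integers $-K,\dots,K$. Each site $j$ has a set $D_j$ of one or two integer values. A *choice* $z$ picks $z_j\in D_j$ for every site. A *conflict* consists of three sites $j-s<j<j+s$ and a value $\gamma\in D_j\setminus\{z_j\}$ such that

$$z_{j-s}<\gamma<z_{j+s}.\tag{C.1}$$

**Lemma C.1.** *From a 3-uniform hypergraph, one can construct in polynomial time a polynomially bounded $K$ and sets $D_j\subseteq\{-1,0,1,2\}$, each of size and diameter at most two, such that a choice without conflicts exists if and only if the hypergraph is two-colorable. Every two-value site, and every site involved in a conflict of any choice, has $|j|\le K/4$. The integer $K$ may be taken larger than any prescribed constant.*

*Proof.* We first place a set of *special* sites. Give vertex $i$ a position $x_i$. For each triple $i<i'<i''$ and each color $b\in\{0,1\}$, introduce a new parameter $t$ and a *chain* of four positions

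$$u_0=2x_i-x_{i'}+t,\quad u_1=x_{i'}-t,\quad u_2=x_{i'}+t,\quad u_3=2x_{i''}-x_{i'}-t.$$

The chain has three *intended* progressions: $(u_0,x_i,u_1)$, $(u_1,x_{i'},u_2)$, and $(u_2,x_{i''},u_3)$.

**Excluding other progressions.** Regard the special positions as distinct linear forms in the $x_i$ and the parameters, and let $P\ge3$ be their number. Suppose that $f+f'=2f''$ holds identically for three distinct forms.

If $f''$ involved a parameter $t$, then all three forms would have the same nonzero coefficient on $t$. Only two forms have that coefficient, so $f''$ must be a vertex position. The forms $f,f'$ cannot both be vertex positions, so they contain the same parameter with opposite signs. Three of the four such pairs give the intended progressions. The fourth has sum $u_0+u_3=2(x_i-x_{i'}+x_{i''})$, which is not twice a vertex position.

Thus coincidences and unintended progressions are described by at most $P^3$ nontrivial linear equations. Assign the variables one at a time. Each equation forbids at most one value of the last variable occurring in it, so $P^3+1$ options per variable suffice. Choose $x_i$ even in $[6P^3i,\ 6P^3i+2P^3]$. Choose each $t$ in $[1,2P^3+2]$ with the parity of its color $b$.

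Distinct vertex positions differ by at least $4P^3>t$. Each chain therefore satisfies

$$u_0<x_i<u_1<x_{i'}<u_2<x_{i''}<u_3,$$

and its four positions have parity $b$. Take $K$ at least four times the largest absolute value of a special position.

**Values.** Let $\pi_j\in\{0,1\}$ be the parity of $j$. Set $D_j=\{\pi_j\}$ at nonspecial sites and $D_{x_i}=\{0,1\}$ at vertex sites. For a chain of color $b$, set

$$D_{u_0}=\{b-1\},\qquad D_{u_1}=D_{u_2}=\{b-1,b+1\},\qquad D_{u_3}=\{b+1\}.$$

In all cases, $D_j\subseteq\{\pi_j-1,\pi_j,\pi_j+1\}$.

The outer sites of a conflict have the same parity $\pi$, so (C.1) forces $z_{j-s}=\pi-1$, $\gamma=\pi$, and $z_{j+s}=\pi+1$. Both outer sites are then special, and so is the middle site, since it has two values. Conflicts thus occur only on intended progressions. A progression $(u_{a-1},x,u_a)$ of color $b$ is in conflict exactly when

$$z_{u_{a-1}}=b-1,\qquad z_{u_a}=b+1,\qquad z_x\ne b.$$

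**Correctness.** Each chain starts at value $b-1$ and ends at $b+1$, so its value rises at some step. Without conflicts, the vertex at that step has value $b$. Every triple then contains both colors.

Conversely, give the vertex sites the values of a proper two-coloring. In each chain of color $b$, let the value rise exactly once, at a step whose vertex has color $b$. This choice has no conflict. □

### C.2 The clustering instance

Take $K\ge4$, and set

$$k=2K+1,\qquad g=9k^2,\qquad q=100k^3.$$

For each site $j$ and value $\gamma\in D_j$, create a candidate at $c(j,\gamma)=(2q-1)j+k\gamma$. Then

$$|c(j,\gamma)-2qj|\le3k.\tag{C.2}$$

Let $Q$ be the number of two-value sites. Add $Q$ *spare* candidates at $10kq+1,\dots,10kq+Q$.

For each site $j$, place a *run* of $g$ agents at $(2q-1)j+a$, for $0\le a<g$. Place $k(q-g)$ further agents at the unused integers of smallest absolute value. There are $kq$ agents at distinct integers, so the quota is $q$. The construction has three properties:

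- **(L1)** Every integer in $[-kq/3,kq/3]$ holds an agent, since $2kq/3+1\le k(q-g)$.
- **(L2)** At most $kg$ agents lie outside $[-kq/2,kq/2]$, since that interval has room for all agents outside the runs.
- **(L3)** All agents and nonspare candidates lie in $[-kq,kq]$.

Call a selection *regular* if it has exactly one candidate from each site. The regular selections are the sets $X(z)=\{y_{-K}<\dots<y_K\}$, where $z$ is a choice and $y_j=c(j,z_j)$.

**Lemma C.2.** *If $z$ has a conflict, then every selection consisting of members of $X(z)$ and spare candidates violates mPJR+. If $z$ has no conflict, then $X(z)$ satisfies mPJR+.*

*Proof.* Suppose that (C.1) holds, and let $c=c(j,\gamma)$, which is unselected. Both $c-y_{j-s}$ and $y_{j+s}-c$ are at least $(2q-1)s+k>2sq$. Since $|j\pm s|\le K/4$, we have $|y_{j\pm s}|\le kq/4+3k\le kq/3$. By (L1), all $2sq+1$ integers within distance $sq$ of $c$ hold agents. These agents form a group $S$ with $r(c,S)=sq$. At this radius, it reaches only points of $[c-2sq,c+2sq]$, which contains at most $2s-1$ selected centers. Level $2s$ is violated.

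Now suppose that $z$ has no conflict. Fix a level $\ell$, a group $S$ with $|S|\ge\ell q$, and an unselected candidate $c$, and put $r=r(c,S)$. If $c$ is spare, then $r\ge9kq$, and the group reaches every center by (L3). Assume therefore that $c=c(j,\gamma)$.

Let $a\le b$ be the extreme locations in $S$, and put $\omega=b-a\ge\ell q-1$. Every member's radius-$r$ interval contains $c$, so their union is $J=[a-r,b+r]$. Since $r\ge b-c$ and $r\ge c-a$, we have

$$r\ge\omega/2,\qquad J\supseteq[c-\omega,c+\omega].\tag{C.3}$$

We show that $J$ contains at least $\ell$ centers.

**An extreme center is reached.** Suppose $y_K\in J$. By (L2), at least $\ell q-kg>0$ members lie in $[a,kq/2]$, so $a\le kq/2-\ell q+kg+1$. Using (C.3) and (C.2),

$$a-r\le\frac{(k-3\ell)q}{2}+kg+2,\qquad y_{K-\ell+1}\ge(k+1-2\ell)q-3k.$$

The second bound exceeds the first by $(k-\ell)q/2+q-kg-3k-2>0$. Hence $J$ contains the last $\ell$ centers. The case $y_{-K}\in J$ is symmetric.

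**Neither extreme center is reached.** By (C.2), every site $i$ with $|i-j|\le(\ell-1)/2$ satisfies $|y_i-c|\le(\ell-1)q+6k\le\omega$, so $y_i\in J$. The sites $\pm K$ are therefore not in this range, and every integer within $\ell/2$ of $j$ is a site.

If $\ell$ is odd, we have found $\ell$ centers. If $\ell=2s$, we have found $\ell-1$. As there is no conflict, $z_{j-s}\ge\gamma$ or $z_{j+s}\le\gamma$. In the first case,

$$0<c-y_{j-s}\le(2q-1)s\le\ell q-1\le\omega,$$

so $y_{j-s}\in J$. In the second case, the same bound gives $y_{j+s}\in J$. This supplies the remaining center. □

By Lemmas C.1 and C.2, a regular mPJR+ selection exists if and only if the hypergraph is two-colorable.

### C.3 The four objectives

Let $X$ be regular. By (L3), every agent is within $q$ of $2qj$ for some site $j$. Also, two candidates at one site are at most $2k$ apart. Therefore

$$d(i,X)\le q+3k\le2q,\qquad d(i,X)\le d(i,M)+2k.\tag{C.4}$$

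If a selection $X$ is not regular, it misses some site $j$, since there are $k$ sites and $k$ centers. The $g$ agents in the run of that site lie within $k+g$ of $2qj$. By (C.2), each of them has

$$d(i,X)\ge2q-4k-g\ge2q-13k^2\ge\tfrac32q,\qquad d(i,M)\le g+2k\le\tfrac12q.\tag{C.5}$$

**k-median and k-means.** Let $p\in\{1,2\}$ and $C_p(M)=\sum_i d(i,M)^p$. Summing (C.4) over the $kq$ agents gives $C_p(X)\le C_p(M)+8k^2q^p$ for every regular selection. By (C.5), every other selection has $C_p(X)\ge C_p(M)+9k^2q^p$. Thus an mPJR+ selection of cost at most $C_p(M)+8k^2q^p$ exists exactly when the hypergraph is two-colorable.

**k-center.** Regular selections have $C_\infty(X)\le q+3k$. All others have

$$C_\infty(X)\ge2q-13k^2\ge(2-1/k)(q+3k).$$

This proves NP-hardness. Taking $K\ge1/\varepsilon$ gives the approximation bound.

**Replacements.** Let $X^0$ consist of the candidates at the $k-Q$ one-value sites and the $Q$ spares. Every regular selection uses exactly $Q$ replacements, so a two-coloring gives an mPJR+ selection with that many.

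Conversely, suppose that $X$ satisfies mPJR+ and $|X\setminus X^0|\le Q$. Let $c$ be a candidate at a two-value site. Since $|c|+q/2\le kq/4+3k+q/2\le kq/3$, all $q+1$ integers within $q/2$ of $c$ hold agents. At radius $q/2$, these agents reach only candidates of the same site, by (C.2). The level-one requirement therefore forces $X$ to contain a candidate from this site.

These $Q$ additions exhaust the replacement budget, so $X$ has exactly one candidate from each two-value site. Hence $X$ consists of members of some $X(z)$ and spare candidates. By Lemma C.2, $z$ has no conflict, and the hypergraph is two-colorable.

All coordinates, population sizes, and cost bounds are polynomial in the size of the hypergraph. This proves Theorem 5.1. □
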